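# Approximate Aggregation in Probabilistic Databases: A Dichotomy for Conditions on Semimodule Expressions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semimodule expressions describe aggregation in an arbitrary commutative monoid over probabilistic data. This paper determines for which conditions on such an aggregate the probability has a fully polynomial randomised approximation scheme (FPRAS) for every fixed positive query on block-independent-disjoint databases. There is one obstruction, which we call a trap. Conditions with bounded traps have an FPRAS, and under the randomised exponential-time hypothesis no others do. This covers every commutative monoid and every condition testable in polynomial time.

We make the criterion explicit in three cases. Polynomial disequalities among sums, counts and products of non-zero rationals are approximable, and so are fixed positive combinations of them with congruences. Assuming NP ≠ RP, a fixed Presburger condition is approximable exactly when it is a positive combination of disequalities and non-congruences. Under the same assumption, we classify all comparisons between two of the five standard aggregates. The last two classifications already hold on tuple-independent databases.

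## 1. INTRODUCTION

This paper asks which conditions on aggregates have probabilities that can be approximated with small relative error.

Fink, Han and Olteanu [10] represent an aggregate over uncertain data by a semimodule expression $\alpha=\sum_i\phi_i\otimes m_i$, following [2]. The $\phi_i$ are random annotations and the $m_i$ belong to a commutative monoid $M$. They compile $\alpha$, or a comparison of two such expressions, into a decomposition tree that yields the exact distribution. Their method works for any monoid, but it can take exponential time outside the hierarchical queries.

Without aggregation there is a general fallback: the Karp–Luby estimator [17] gives an FPRAS for every fixed positive query. It relies on the fact that one satisfied term settles the answer. In a sum, other terms can undo the contribution of a satisfied term. For which monoids $M$ and sets $F\subseteq M$ does $\Pr[\alpha\in F]$ nevertheless have such a fallback?

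The closest earlier work is by Ré and Suciu [20]. They classify exact and approximate evaluation of self-join-free queries that compare one SQL aggregate with a constant, treating each aggregate and comparison separately. Later work addresses exact evaluation under bag semantics [16], provenance and exact evaluation for HAVING clauses [21], and approximation of Boolean queries in combined complexity [1]. Karpinski and Luby [18] and Grigoriev and Karpinski [15] approximate the number of zeros of a polynomial over one finite field under the uniform distribution. They allow unbounded degree, whereas we fix the query. We allow arbitrary monoids, conditions and probabilities, self-joins, and several correlated aggregates.

EXAMPLE 1. Join uncertain tables of suppliers and products through a table of shipments. Let $\alpha$ be the total quantity ordered and $\beta$ the total delivered. Consider the conditions

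$$\alpha<\beta,\qquad \alpha=\beta,\qquad \alpha\neq\beta,\qquad \beta\equiv 0\pmod 6 .$$

All four probabilities are #P-hard to compute. We show that the last two conditions, and their conjunction, have an FPRAS. The first two have none, unless independent sets in bipartite graphs can be counted approximately. Thus $\alpha\ne\beta$ is approximable although its two halves $\alpha<\beta$ and $\alpha>\beta$ are hard. □

Our contributions, in order of presentation, are as follows.

- We prove a dichotomy for all monoids and all polynomial-time conditions, under the randomised exponential-time hypothesis. It implies that a condition is approximable for all fixed queries exactly when its *possibility* is decidable in polynomial time for all fixed queries (Section 3).

- We show that the conditions on the tractable side are closed under conjunction and disjunction. They include all polynomial disequalities among sums and products of invertible values (Section 4).

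- We give a decidable form of the criterion for Presburger conditions, and a trichotomy for each connected self-join-free join. Unless NP = RP, the only finitely generated monoids for which every entry of the distribution of $\alpha$ is approximable are the finite groups (Section 5).

- We classify the 150 comparisons $[\alpha\,\theta\,\beta]$ between the five aggregates of [10], with positive values for PROD. Unless NP = RP, exactly 13 are approximable for all fixed queries (Section 6).

Three ideas are borrowed. The sampling step is that of Karp and Luby. Work on equations over finite groups and monoids [3, 4, 12] uses Ramsey theory to show that certain functions cannot express large conjunctions, and deduces that satisfiable equations have solutions near a given point. The induction in Lemma 2 is modelled on Bergelson's PET induction [5].

## 2. PRELIMINARIES

### 2.1 Expressions and Queries

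Let $\mathbf X$ be a finite set of independent random variables. Each has a finite support, listed with rational probabilities. A *world* $\nu$ assigns each variable a value from its support. An *event* is a set of worlds, and an *atom* is a test $[x=s]$.

DEFINITION 1. *An* expression of width $k$ *over a commutative monoid $(M,+,0)$ is a formal sum $\alpha=\sum_i\phi_i\otimes m_i$, where $m_i\in M$ and $\phi_i$ is a product of at most $k$ atoms. Its value $\nu(\alpha)$ is the sum of those $m_i$ for which $\phi_i$ holds in $\nu$. It is* positive *if all variables are Boolean and all atoms have the form $[x=1]$, abbreviated $x$.*

Throughout, $k\ge1$. Several aggregates together form one expression over the product of their monoids.

In a *block-independent-disjoint* (BID) database, tuples are annotated with distinct atoms. In a *tuple-independent* database, they are annotated with distinct Boolean variables. Aggregating a fixed positive query under bag semantics gives, in polynomial time, an expression of bounded width [10, Section 4]. The expression is positive if the database is tuple-independent.

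Conversely, one fixed query produces all expressions of width $k$: join a certain table of terms with $k$ copies of a table of atoms, padding short terms with a certain atom. So "for every width" and "for every fixed query" mean the same thing.

### 2.2 Conditions and Approximation

A *condition* is a fixed set $F\subseteq M$. We assume that, given a list of encoded elements of $M$, one can test in polynomial time whether their sum lies in $F$.

An FPRAS for a probability $p$ returns a number in $[(1-\varepsilon)p,(1+\varepsilon)p]$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.

The *randomised exponential-time hypothesis* (rETH) states that, for some $\delta>0$, no bounded-error randomised algorithm decides 3SAT on $n$ variables in time $O(2^{\delta n})$.

The problem #BIS asks for the number of independent sets in a bipartite graph. It is #P-hard [19] and is a standard hardness benchmark for approximate counting [8].

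## 3. TRAPS: THE OBSTRUCTION TO APPROXIMATION

Given worlds $\nu,\mu$ and disjoint non-empty sets $I_1,\dots,I_R\subseteq\mathbf X$, we form a cube of worlds. For $y\in\{0,1\}^R$, the world $\nu_y$ agrees with $\mu$ on each $I_j$ with $y_j=1$, and with $\nu$ elsewhere.

DEFINITION 2. *Such a cube is a* trap of dimension $R$ *for an event $E$ if $\nu_y\in E$ holds exactly for $y=0$. We write $\tau(E)$ for the largest dimension of a trap, with $\tau(\emptyset)=0$.*

*A condition $F$ is* tame *if, for every $k$, the number $\tau(\alpha\in F)$ is bounded over all expressions $\alpha$ of width $k$.*

On a cube, each atom is constant or equals $[y_j=0]$ or $[y_j=1]$ for some $j$. Hence, if $\alpha$ has width $k$, then $y\mapsto\nu_y(\alpha)$ is given by an expression of width $k$ in the Boolean variables $y_j$.

EXAMPLE 2. Let $M$ be an abelian group and let $\alpha$ have width $k$. Then $\tau(\alpha\ne c)\le k$ for all $c\in M$. Indeed, on a cube of dimension $R>k$ every term ignores some coordinate, so

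$$\sum_y(-1)^{|y|}\,(\nu_y(\alpha)-c)=0 .$$

This sum cannot have exactly one non-zero summand.

In contrast, over the integers the event $\sum_{j\le R}x_j\otimes1=0$ has a trap of dimension $R$. □

THEOREM 1 (DICHOTOMY). *Let $F$ be a condition in a commutative monoid.*

1. *If $F$ is tame, then for every fixed width, $\Pr[\alpha\in F]$ has an FPRAS and $\Pr[\alpha\in F]>0$ is decidable in polynomial time.*

2. *If $F$ is not tame and rETH holds, then for some fixed width neither algorithm exists.*

**Approximating Events with Bounded Traps.** For a partial valuation $w$, let $\Pr(w)$ be the probability that a world extends $w$. Let $\mu[w]$ be the world $\mu$ overwritten by $w$.

Algorithm 1 draws one random world and lists the small changes that move it into the event. These changes do not force the event in other worlds. We show that they nevertheless cover it, and that their total probability is not much too large.

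```
ESTIMATE(event E, bound R, error ε)
  K ← number of sets of at most R variables
  draw a random world μ
  L ← all valuations w of at most R variables with μ[w] ∈ E
  if L is empty then return 0
  W ← sum of Pr(w) over w ∈ L
  repeat ⌈100K/ε²⌉ times:
      draw w ∈ L with probability Pr(w)/W
      draw the remaining variables, obtaining a world ν
      c ← number of members of L that ν extends
      record Y = W/c if ν ∈ E, and Y = 0 otherwise
  return the average of the recorded values
```

**Algorithm 1: Estimation from the repairs of a random world.**

PROPOSITION 1. *Fix $R$, and let $E$ be an event with $\tau(E)\le R$, given by a polynomial-time membership test. Algorithm 1 is an FPRAS for $p=\Pr(E)$. For every choice of $\mu$, the list $L$ is empty if and only if $E$ is empty.*

PROOF. We first show that every $\nu\in E$ extends a member of $L$. Choose a smallest set $I$ with $\mu[\nu|_I]\in E$; the set $\mathbf X$ is a candidate. Resetting any non-empty subset of $I$ to its values in $\mu$ leaves $E$. The singletons of $I$ therefore define a trap, so $|I|\le R$ and $\nu|_I\in L$.

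Conversely, each member of $L$ exhibits a world in $E$. This proves the last claim, and we may assume $p>0$.

Given $\mu$, one round produces $\nu$ with probability $c\Pr(\nu)/W$. Since $L$ covers $E$, we have $\mathbb E[Y\mid\mu]=p$. Since $0\le Y\le W$, we also have $\mathbb E[Y^2\mid\mu]\le Wp$.

It remains to bound $W$. Fix a set $I$ of variables. If $\mu$ is random and $w$ is an independent random valuation of $I$, then $\mu[w]$ is distributed as a random world. The members of $L$ with domain $I$ thus contribute exactly $p$ to $\mathbb E[W]$. Hence $\mathbb E[W]=Kp$.

By Markov's inequality, $W\le10Kp$ with probability at least $9/10$. In that case, Chebyshev's inequality bounds the probability of relative error above $\varepsilon$ by $1/10$. The slack between $4/5$ and $3/4$ allows the rational probabilities to be simulated with fair coins. Both $K$ and $|L|$ are polynomial for fixed $R$. □

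This proves the first part of Theorem 1.

**Hardness from Unbounded Traps.** Large traps may need very large monoid elements. The reduction therefore uses a single trap of constant dimension.

PROOF OF THEOREM 1.2. Suppose that traps are unbounded at width $k$. Then for every $R$ there is a width-$k$ expression $\beta_R$ in Boolean variables $y_1,\dots,y_R$ whose value lies in $F$ exactly at $y=0$.

Suppose also that one of the two algorithms exists at width $3k$. Either algorithm decides $\Pr[\alpha\in F]>0$ with bounded error in time $O(N^c)$ on inputs of size $N$, for some constant $c\geq1$.

Fix $\kappa\ge3$ and put $R=\binom\kappa3$. Given a 3CNF on $n$ variables, split the variables into $\kappa$ groups of size at most $\lceil n/\kappa\rceil$. For each group, introduce a random variable that is uniform over the truth assignments of that group. Index the variables of $\beta_R$ by triples $T$ of groups. Let $y_T=1$ if some clause whose variables all lie in these groups is falsified, and $y_T=0$ otherwise.

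Each term of $\beta_R$ now depends on at most $3k$ group variables. Replace it by at most $2^{3k\lceil n/\kappa\rceil}$ mutually exclusive terms of width $3k$ with the same monoid value. The resulting expression lies in $F$ exactly in the worlds that satisfy the 3CNF.

Since $\beta_R$ is fixed, this decides 3SAT in time $2^{3kcn/\kappa}\,\mathrm{poly}(n)$. The constant $c$ does not depend on $\kappa$, so a large $\kappa$ contradicts rETH. □

EXAMPLE 3. The condition "the SUM is not prime" is not tame. By the Green–Tao theorem [14], there is a progression of $R$ primes for every $R$. Let $d$ be its difference, and continue the progression up to its first non-prime $u$. Then $(u-Rd)+\sum_{j\le R}x_j\otimes d$ is non-prime only when all $x_j$ are 1. □

## 4. TAME CONDITIONS

This section builds tame conditions. Its results need no complexity assumption.

**Conjunction and Disjunction.** We use the finite unions theorem [13]. For all $c$ and $R$ there is a number $U(c,R)$ with the following property. Whenever the non-empty subsets of a set of size $U(c,R)$ are coloured with $c$ colours, there are $R$ disjoint non-empty subsets all of whose non-empty unions have the same colour.

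LEMMA 1. *Suppose that $\tau(E_i)\le R$ for all $i$. Any union of the $E_i$ has $\tau\le R$. Any intersection of $c$ of them has $\tau<U(c,R+1)$.*

PROOF. A trap for the union is a trap for each $E_i$ that contains $\nu_0$.

Suppose the intersection has a trap of dimension $U(c,R+1)$. Colour each $y\ne0$ by an index $i$ with $\nu_y\notin E_i$. Take $R+1$ disjoint sets of coordinates whose non-empty unions all have one colour $i$. For each of these sets, merge the corresponding $I_j$. The result is a trap of dimension $R+1$ for $E_i$, a contradiction. □

A congruence modulo a fixed $q$ is a conjunction of $q-1$ disequalities in $\mathbb Z/q$. It is therefore tame by Example 2 and Lemma 1, whether or not $q$ is prime.

**Mixing Sums and Products.** Example 2 does not apply to a condition such as SUM ≠ PROD, because a product can have full degree as a polynomial on the cube. It does, however, have low degree in a multiplicative sense.

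Let $A$ be a commutative ring with group of units $A^\times$. Write $y^S=\prod_{j\in S}y_j$. By Möbius inversion, every function $h:\{0,1\}^R\to A^\times$ has a unique expansion

$$h(y)=\prod_{S}c_S^{\,y^S},\qquad c_S\in A^\times .$$

We call $h$ an *exponential*. Its *degree* is the largest $|S|$ with $c_S\neq1$, and is 0 for constants. If the degree is $d\ge1$, its *leading part* is the family $(c_S)_{|S|=d}$. A *spike* is a function $\{0,1\}^R\to A$ that is non-zero exactly at $0$.

LEMMA 2. *For all $k,s$ there is a number $\rho(k,s)$, independent of $A$, with the following property. If a spike on $\{0,1\}^R$ is an $A$-linear combination of at most $s$ exponentials of degree at most $k$, then $R\le\rho(k,s)$.*

PROOF. The *type* of a list of exponentials is $(w_k,\dots,w_1)$, where $w_d$ counts the distinct leading parts among its members of degree $d$. We order types lexicographically.

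Let $f$ be a spike in $R\ge1$ variables that is a combination of a given list. We construct a spike in $R-1$ variables whose list is at most twice as long and has a smaller type.

Put $f'(y)=f(y,0)-f(y,1)$. This is a spike because $f(y,1)=0$. Constant members of the list cancel and are dropped. Each member $h$ of degree $d\ge1$ is replaced by $h(\cdot,0)$ and $h(\cdot,1)$. Their coefficients are $c_S$ and $c_Sc_{S\cup\{R\}}$ respectively, where $R\notin S$.

Both new members have degree at most $d$. They have the same coefficients in degree $d$, and these are determined by the leading part of $h$. In particular, whether the degree drops depends only on that leading part. There are two cases.

*Some degree drops.* Let $d$ be the largest degree of a member whose degree drops. For $d'\ge d$, new members of degree $d'$ come only from old members of degree $d'$, so $w_{d'}$ does not grow. At least one leading part of degree $d$ is lost. The type therefore decreases.

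*No degree drops.* Then no $w_d$ grows, and the new list has no constant member. It is non-empty because $f'\ne0$. Choose a member $h_*$ of least degree $d\ge1$, and divide $f'$ and all members by $h_*$. The quotient $f'/h_*$ is still a spike. Members of degree above $d$ keep their leading parts. The leading parts of degree $d$ are divided by that of $h_*$, which makes exactly one of them trivial. So $w_d$ decreases, and the type decreases.

We can repeat this step $R$ times. This yields a strictly decreasing sequence of types in which the entries after $t$ steps are at most $2^ts$. All sequences with these two properties form a finitely branching tree that depends only on $k$ and $s$. The tree has no infinite branch, since the lexicographic order on $\mathbb N^k$ is a well-order. By König's lemma it has finite depth, which bounds $R$. □

THEOREM 2 (POLYNOMIAL DISEQUALITIES). *Let $\alpha_1,\dots,\alpha_a$ be expressions over $(A,+)$ and $\beta_1,\dots,\beta_b$ be expressions over $(A^\times,\cdot)$, all of width $k$. Let $P$ be a polynomial over $A$ with at most $s$ monomials and total degree at most $e$, where $e\ge1$. Then*

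$$\tau\big(P(\alpha_1,\dots,\alpha_a,\beta_1,\dots,\beta_b)\ne0\big)\le\rho(ek,2s).$$

*In particular, for $A=\mathbb Q$ and fixed $k,e,s$, this event has an FPRAS, even if all values and coefficients are given in binary in the input.*

PROOF. On a trap, the value of $P$ is a spike. Each annotation $\phi_i$ becomes an integer polynomial in $y$ of degree at most $k$. So each $\alpha_j$ becomes a polynomial of degree at most $k$. Each $\beta_j=\prod_im_i^{\phi_i(y)}$ becomes an exponential of degree at most $k$.

Every monomial of $P$ therefore has the form $gh$. Here $g=\sum_{|S|\le ek}g_Sy^S$ is a polynomial, and $h$ is an exponential of degree at most $k$.

Pass to the ring $A[\eta]/(\eta^2)$. There, $1+\eta g=\prod_S(1+\eta g_S)^{y^S}$ is an exponential of degree at most $ek$, and

$$\eta\,gh=(1+\eta g)h-h .$$

Thus $\eta P$ is a spike that is a combination of at most $2s$ exponentials of degree at most $ek$. Apply Lemma 2 and Proposition 1. □

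EXAMPLE 4. The averages of two correlated subqueries are both defined and differ exactly when $\mathrm{SUM}_1\cdot\mathrm{COUNT}_2-\mathrm{SUM}_2\cdot\mathrm{COUNT}_1\ne0$. This condition is tame. By Lemma 1, it stays tame when conjoined with "$\mathrm{COUNT}_1$ is even" and with SUM ≠ PROD over non-zero values. □

COROLLARY 1. *Fix a query in the language of [10], extended by selections on tame conditions. Suppose that no aggregation is nested in another, that aggregation attributes occur only in such selections, and that they are absent from the result. On BID databases, the probability that a given tuple is in the result has an FPRAS.*

PROOF. The tuple's annotation expands into polynomially many products of boundedly many factors. Each factor is an atom, a test that a group is non-empty, or a tame condition on an expression of bounded width. Atoms have $\tau\le1$, and non-emptiness is COUNT ≠ 0. The event is thus a union of bounded intersections of events with bounded $\tau$. Apply Lemma 1 and Proposition 1. □

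REMARK 1. Some restriction on nesting is needed. The tame condition COUNT ≠ 1, applied to a view with at most one group, says that the group is empty. Lemma 3 below shows that this event is hard.

## 5. CLASSIFICATION I: PRESBURGER CONDITIONS

For conditions in linear arithmetic, tameness reduces to a one-dimensional test. The lower bounds then hold on tuple-independent databases.

DEFINITION 3. *A* ray *for $F\subseteq M$ is a pair $(u,v)\in M^2$ with $u\in F$ and $u+tv\notin F$ for all integers $t\ge1$.*

LEMMA 3. *If $F$ has a ray, then $\Pr[\alpha\in F]$ has no FPRAS on positive expressions of width two, unless NP = RP.*

PROOF. Let $n$ Boolean variables each be 1 with probability $\lambda/(1+\lambda)$. For a non-empty event $E$,

$$(1+\lambda)^n\Pr(E)=\sum_{\nu\in E}\lambda^{|\nu|},\tag{1}$$

where $|\nu|$ is the number of ones in $\nu$. Take $\lambda=2^{n+3}$ and let $a$ be the largest $|\nu|$ in $E$. An estimate of (1) with $\varepsilon=1/2$ lies in $[\lambda^a/2,\,2^{n+1}\lambda^a]$. These intervals are disjoint, so the estimate determines $a$. Likewise, $\lambda=2^{-n-3}$ determines the smallest $|\nu|$ in $E$.

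Given a graph, let $\alpha=u+\sum x_ix_j\otimes v$, with one term for each edge $ij$. The worlds with $\alpha\in F$ are the independent sets. An FPRAS would compute the independence number with bounded error. Then NP ⊆ BPP, and hence NP = RP. □

A *Presburger condition* is a subset of $\mathbb N^r$ that is first-order definable in $(\mathbb N,+,\le)$. This includes every Boolean combination of linear comparisons and congruences, with fixed coefficients, among $r$ SUM and COUNT aggregates. Signed sums are differences of two coordinates. Every such set is effectively a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_l$ with $b,p_j\in\mathbb N^r$ [11].

THEOREM 3 (PRESBURGER CONDITIONS). *For a Presburger condition $F$, the following properties are equivalent and decidable.*

1. *$F$ is tame.*

2. *$F$ has no ray.*

3. *$F$ is defined by a conjunction of disjunctions of constraints $\ell(u)\ne0$ and $\ell(u)\not\equiv0\pmod q$, where each $\ell$ is an affine form with integer coefficients.*

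*If they hold, $\Pr[\alpha\in F]$ has an FPRAS for every fixed width. Otherwise it has none on positive expressions of width two, unless NP = RP.*

PROOF. (1 ⇒ 2) A ray gives traps of every dimension for the expressions $u+\sum_{j\le R}x_j\otimes v$.

(2 ⇒ 3) Write the complement of $F$ as a finite union of sets $b+\sum_j\mathbb Np_j$. For each of them put $\Lambda=\sum_j\mathbb Zp_j$. The coset $b+\Lambda$ is the profinite closure of that set, as in [7]. We claim that

$$F\cap(b+\Lambda)=\emptyset.\tag{2}$$

Suppose $u=b+\sum_jz_jp_j\in F$ with integers $z_j$. Choose an integer $z\ge\max_j|z_j|$ and put $v=z\sum_jp_j$. For all $t\ge1$, the point $u+tv$ lies in $b+\sum_j\mathbb Np_j$. So $(u,v)$ is a ray, a contradiction.

By (2), $F$ consists of the points of $\mathbb N^r$ outside finitely many cosets $b+\Lambda$. The group $\mathbb Z^r/\Lambda$ is a finite direct sum of cyclic groups. Hence $u\notin b+\Lambda$ says that some component of the image of $u-b$ is non-zero. This is a disjunction of the required form.

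(3 ⇒ 1) Each constraint is a disequality in $\mathbb Z$ or $\mathbb Z/q$. Apply Example 2 and Lemma 1.

The proof shows that the three properties hold exactly when (2) holds for each of the finitely many cosets. That is a Presburger sentence, so it is decidable. The last two claims follow from Theorem 1 and Lemma 3. □

Definability matters here. The non-primes of Example 3 have no ray, yet they are not tame.

We can now say when the distribution $P_\alpha$ computed in [10] can be approximated entry by entry.

COROLLARY 2. *Assume NP ≠ RP. Let $M$ be a finitely generated commutative monoid, with elements given as sums of generators, and fix $m\in M$. Then $\Pr[\alpha=m]$ has an FPRAS for every fixed width if and only if for each $v\in M$ there is $t\ge1$ with $m+tv=m$. This holds for all $m$ if and only if $M$ is a finite group.*

PROOF. The generators define a surjective homomorphism $\mathbb N^r\to M$, whose fibres are Presburger-definable [9]. The fibre of $m$ has a ray exactly when $\{m\}$ has one, so Theorem 3 gives the first claim.

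For $m=0$, the criterion says that every element is invertible and has finite order. Since $M$ is finitely generated, it is then a finite group. Conversely, in a finite group every $m$ meets the criterion. □

**Individual Queries.** Consider a natural join $R_1\bowtie\dots\bowtie R_k$ of distinct relations. We sum a column $B$ that occurs in only one relation and holds vectors from $\mathbb N^r$, written in unary. The join is *connected* if shared attributes connect all its relations. It is *hierarchical* if, for any two attributes, the sets of relations containing them are nested or disjoint.

THEOREM 4 (TRICHOTOMY). *Fix a connected join of this form and a Presburger condition $\emptyset\ne F\ne\mathbb N^r$. On tuple-independent databases:*

1. *If the join is hierarchical, $\Pr[\alpha\in F]$ is computable in polynomial time.*

2. *If it is not hierarchical and $F$ has no ray, the problem is #P-hard and has an FPRAS.*

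3. *If it is not hierarchical and $F$ has a ray, the problem is #P-hard and has no FPRAS unless #BIS has one.*

PROOF. For a hierarchical join, $\alpha$ has a read-once decomposition tree of polynomial size [10, Section 6]. Each node takes values in $\mathbb N$ or $\mathbb N^r$ with polynomially bounded entries. All convolutions therefore take polynomial time. This proves part 1. The FPRAS in part 2 is given by Theorem 3.

For hardness we adapt the embedding of [6]. A non-hierarchical join has attributes $C,D$ and three relations: one contains $C$ but not $D$, one contains both, and one contains $D$ but not $C$. Neither attribute is $B$.

Given a bipartite graph and vectors $u,v$, create one row for each edge $(i,j)$. It has $C=i$, $D=j$, $B=v$, and a common constant in all other attributes. Create one further row with $B=u$ and a fresh constant in all other attributes. Each relation holds the projections of these rows. Because the join is connected and one relation contains both $C$ and $D$, the join consists of exactly these rows.

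In the three chosen relations, give the tuples that come from edges the probabilities $1/2$, $q$ and $1/2$, respectively. All other tuples are certain. Let $Z$ count the edges whose endpoints are both present. Then $\alpha=u+Z_qv$, where $Z_q$ given $Z$ is binomial with parameters $Z$ and $q$. Also, $\Pr[Z=0]$ is the fraction of vertex sets that are independent.

If $(u,v)$ is a ray and $q=1$, then $\Pr[\alpha\in F]=\Pr[Z=0]$. This gives the approximation lower bound.

For #P-hardness, choose $v$ such that exactly one of $0$ and $v$ lies in $F$. Let $g(t)=1$ if $tv\in F$, and $g(t)=0$ otherwise. Write $\Delta$ for the forward difference. With $u=sv$, Newton's formula gives

$$\Pr[\alpha\in F]=\mathbb E\,g(s+Z_q)=\sum_{j\ge0}\Delta^jg(s)\;q^j\;\mathbb E\binom Zj .$$

For each $j\ge1$, some $s\le j$ has $\Delta^jg(s)\ne0$. Otherwise $g$ would agree on $0,\dots,2j$ with a polynomial $P$ of degree below $j$. Then $P^2-P$ would have too many roots to be non-zero, so $P$ would be constant. This contradicts $g(0)\neq g(1)$.

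Interpolation in $q$ thus recovers $\mathbb E\binom Zj$ for every $j$ up to the number of edges. Finally, $\Pr[Z=0]=\sum_j(-1)^j\,\mathbb E\binom Zj$. □

## 6. CLASSIFICATION II: COMPARING TWO AGGREGATES

The conditional expressions $[\alpha\,\theta\,\beta]$ of [10] compare two aggregates that may share variables and use different monoids. Each side is one of MIN, MAX, SUM, COUNT and PROD, and $\theta\in\{=,\ne,<,\le,>,\ge\}$.

Values are natural numbers in binary, and are positive for PROD. The empty MIN is $+\infty$ and the empty MAX is $-\infty$. By exchanging sides, we may assume $\theta\in\{=,\ne,<,\le\}$.

THEOREM 5 (COMPARISONS). *The probability of $\alpha\,\theta\,\beta$ has an FPRAS for every fixed width in the following cases:*

1. *$\theta$ is $\ne$, and each side is SUM, COUNT or PROD;*

2. *$\theta$ is $<$ or $\le$, the left side is MIN, and the right side is MAX.*

*In every other case it has no FPRAS on positive expressions of width two, unless NP = RP.*

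PROOF. Case 1 follows from Theorem 2. In case 2, the event is the union of the products $\phi_i\phi'_j$ over all pairs of terms with $m_i\,\theta\,m'_j$. The Karp–Luby estimator applies to this union.

Most other cases have a ray, so Lemma 3 applies. We specify each ray by a starting pair of values and a value added repeatedly to one side. Put $d=1$ if the left side is MIN, SUM or COUNT, and $d=3$ if it is MAX or PROD.

| Case | Start | Added value |
|---|---|---|
| $=$ | $(2,2)$ | $d$ on the left |
| $\ne$, left side MIN | $(3,2)$ | 2 on the left |
| $\ne$, left side MAX | $(1,2)$ | 2 on the left |
| $<$ or $\le$, left side not MIN | $(1,2)$ for $<$, $(2,2)$ for $\le$ | $d$ on the left |
| $<$ or $\le$, right side MIN | $(1,2)$ for $<$, $(2,2)$ for $\le$ | 0 on the right |

Up to symmetry, it remains to treat $<$ and $\le$ with MIN on the left and SUM, COUNT or PROD on the right. Take a graph and an integer $\kappa\ge2$ that is at most its number of vertices. Put $K=\binom\kappa2$.

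On the right, use a term $x_ix_j\otimes1$ for each edge $ij$, with value 2 instead of 1 for PROD. On the left, use one certain term of value $K$, or $2^K$ for PROD. Subtract one from this value if $\theta$ is $<$.

The comparison holds exactly when the present vertices span at least $K$ edges. The graph has a $\kappa$-clique exactly when this event is non-empty and its smallest world has $\kappa$ ones. By Equation (1) with $\lambda=2^{-n-3}$, an FPRAS decides this with bounded error. □

Counting mirror images, the theorem lists $9+4=13$ approximable comparisons.

REMARK 2. All results concern data complexity. For a single disequality in an abelian group, Algorithm 1 runs with $R=k$. The bounds from Lemmas 1 and 2 are very large, and we claim no practical efficiency for them. The general lower bound in Theorem 1 uses variables with large supports, and we do not claim it for tuple-independent databases. The lower bounds in Sections 5 and 6 need only Boolean variables and positive expressions.
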